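# Trace Ratio and Ratio Trace at Once: The Cost of Each Additional Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Yan, Xu, Tang and Huang solved the trace ratio problem to global optimality under one constraint $W^TCW=I$. This paper shows how far that result extends to $k$ such constraints when the target dimension is part of the input. It already fails for the most natural pair: the normalization $W^TW=I$ of the trace ratio together with the normalization $W^TS_lW=I$ of the ratio trace. Even for matrices of condition number at most two, comparing the optimum with a given number is then complete for the existential theory of the reals, and approximating it within some constant factor is NP-hard. The optimal subspaces can form finitely many copies of any nonempty compact real algebraic set. On the other hand, if the denominator matrix is one of the two constraint matrices, half of the optimum is attainable in polynomial time, up to an arbitrarily small numerical tolerance. With three constraints, feasibility is still decidable in polynomial time, but even approximation within an exponential factor is NP-hard. With four, feasibility itself is complete for the existential theory of the reals.

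## 1. Introduction

Supervised dimensionality reduction often seeks a matrix $W\in\mathbb R^{m\times d}$ that makes a projected scatter $W^TS_pW$ large and another one, $W^TS_lW$, small. Wang et al. [1] contrasted two formulations. The *ratio trace* formulation is solved by generalized eigenvectors, which can be scaled so that $W^TS_lW=I$. Its features are whitened, but its directions are not orthonormal. The *trace ratio* formulation imposes $W^TW=I$. Its directions are orthonormal, but its features are not whitened. Wang et al. solved the second problem globally by a sequence of trace difference problems, and extended the method to a general constraint $W^TCW=I$.

That extension can accommodate either normalization, so it is natural to ask for both. The two objectives then agree up to the factor $d$, and no choice between the formulations is needed. Later analyses and algorithms for the trace ratio problem [2][3][4] keep a single constraint. To our knowledge, the complexity of the problem with a fixed number $k\ge2$ of constraints has not been determined.

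We show that the second, third and fourth constraints each make the problem harder in a different way. In the table, $d$ is part of the input, $S_l$ is one of the constraint matrices, and $\exists\mathbb R$ is the complexity class of the existential theory of the reals.

| $k$ | Feasibility | Optimization |
|---|---|---|
| 1 | always feasible | solved globally [1] |
| 2 | polynomial time | $\exists\mathbb R$-complete; ratio $1-\varepsilon_0$ is NP-hard for some constant $\varepsilon_0>0$; ratio $1/2$ is attainable in polynomial time, up to numerical tolerance |
| 3 | polynomial time | ratio $2^{-m^c}$ is NP-hard for every constant $c$ |
| 4 | $\exists\mathbb R$-complete | |

The main results are the lower bounds for $k=2$. Only two matrices are available there, and the objective is linear in $WW^T$, so the equations of a hard instance cannot be listed as separate constraints. We store them in the eigenspaces of one nonsymmetric matrix.

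Section 2 states the problem, and Section 3 gives the approximation algorithm. The lower bounds for two constraints are proved in Section 4. Section 5 treats three and four constraints and discusses related work, and Section 6 concludes.

## 2. Formulations: One Constraint vs. Several

The input consists of an integer $1\le d\le m$ and rational symmetric $m\times m$ matrices $S_p\succeq0$, $S_l\succ0$ and $C_1,\dots,C_k\succ0$. The problem is

$$
\lambda^*=\max\Big\{\lambda(W)=\frac{\mathrm{Tr}(W^TS_pW)}{\mathrm{Tr}(W^TS_lW)}\ :\ W^TC_jW=I_d,\ j=1,\dots,k\Big\}.\tag{1}
$$

Semidefinite matrices $C_j$ with a definite mean $\bar C$ are also covered, since replacing each $C_j$ by $(C_j+\bar C)/2$ does not change the feasible set.

We call an instance *normalized* if $S_l$ is one of the $C_j$. Every feasible $W$ then satisfies

$$
d\,\lambda(W)=\mathrm{Tr}(W^TS_pW)=\mathrm{Tr}\big[(W^TS_lW)^{-1}W^TS_pW\big].
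$$

The basic normalized problem combines the two formulations:

$$
\max\lambda(W)\quad\text{subject to}\quad W^TW=I_d,\quad W^TS_lW=I_d.\tag{2}
$$

We identify a quadratic form with its symmetric matrix. A subspace is *isotropic* for a form if the form vanishes on it. The feasible matrices of (1) are the $C_1$-orthonormal bases of the $d$-dimensional subspaces that are isotropic for every $C_j-C_1$. Conversely, isotropy for any $k-1$ given forms $H$ can be imposed by $C_1=I$ and the matrices $I+H/\beta$. For large $\beta$, these have all their eigenvalues in $[2/3,4/3]$. We call a matrix with this property *well conditioned*.

**Remarks.** The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities. It contains NP. Both feasibility of (1) and the question "is $\lambda^*\ge t$?" clearly lie in $\exists\mathbb R$, so only their hardness needs proof. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean or spectral, Frobenius and nuclear norms.

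## 3. Efficient Approximate Solution for Two Constraints

Let $k=2$ and $H=C_2-C_1\neq0$. Suppose $H$ has $p$ positive and $q$ negative eigenvalues. Exchanging $C_1$ and $C_2$ if necessary, assume $p\ge q$. The eigenvalue decomposition gives

$$
H=H_+^TH_+-H_-^TH_-,\qquad H_+H_-^T=0,\qquad H_+H_+^T\succeq\sigma I_p,
$$

where $H_+\in\mathbb R^{p\times m}$, $H_-\in\mathbb R^{q\times m}$, and $\sigma$ is the smallest positive eigenvalue of $H$. For $Q\in\mathbb R^{p\times q}$ with orthonormal columns, put $\mathcal M_Q=\ker(H_+-QH_-)$.

**Lemma-1.** *Each $\mathcal M_Q$ is isotropic for $H$ and has dimension $m-p$. Let $V\in\mathbb R^{m\times h}$, and let $Q$ minimize $\|(H_+-QH_-)V\|_F$. Then some $V'$ with columns in $\mathcal M_Q$ satisfies*
$$\|V-V'\|_F^2\le\|V^THV\|_*/\sigma .$$

**Proof.** On $\mathcal M_Q$ we have $\|H_+w\|=\|H_-w\|$, which is isotropy. Moreover $(H_+-QH_-)(H_+-QH_-)^T\succeq\sigma I_p$. This gives the dimension, and it bounds the squared distance from any $w$ to $\mathcal M_Q$ by $\|(H_+-QH_-)w\|^2/\sigma$.

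Put $X=H_+V$ and $Y=H_-V$, and write $|X|=(X^TX)^{1/2}$. A minimizing $Q$ is a polar factor of $XY^T$, and

$$
\|X-QY\|_F^2=\|X\|_F^2+\|Y\|_F^2-2\big\||X|\,|Y|\big\|_*\le\big\||X|-|Y|\big\|_F^2\le\|X^TX-Y^TY\|_*.
$$

The last step is the Powers–Størmer inequality [5]. Finally, $X^TX-Y^TY=V^THV$. ∎

An isotropic subspace meets the positive eigenspace of $H$ only in zero. Hence the instance is feasible exactly when $d\le m-p$.

> **Algorithm 1. Approximate solution for two constraints**
>
> 1. For $n=1,\dots,h=\lceil d/2\rceil$, let $w_n$ maximize $w^TS_pw$ subject to $w^TC_1w=w^TC_2w=1$ and $w^TC_1w_j=w^TC_2w_j=0$ for all $j<n$.
> 2. For $V=[w_1,\dots,w_h]$, compute the matrix $Q$ of Lemma-1.
> 3. Solve the ratio trace problem on $\mathcal M_Q$: output the $d$ leading $C_1$-orthonormal generalized eigenvectors of $(S_p,C_1)$ restricted to $\mathcal M_Q$.

For Step 1 we use a theorem of Bienstock [6]. Consider a feasible rational quadratic program with a fixed number of quadratic inequality constraints, one of them strictly convex. In time polynomial in the input length and $\log(1/\eta)$, one can find a point that violates each constraint by at most $\eta$ and whose objective value is at most $\eta$ worse than the optimum.

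**Theorem-1.** *On a feasible normalized instance with $k=2$, Algorithm 1 returns a feasible $W$ with $\lambda(W)\ge\lambda^*/2$. If $S_p$ has rank one, then $\lambda(W)=\lambda^*$. For $0<\eta<1$, a rational matrix within $\eta$ of a feasible $W$ with $\lambda(W)\ge\lambda^*/2-\eta$ can be computed in time polynomial in the input length and $\log(1/\eta)$.*

**Proof.** Rotate an optimal $W^*$ so that $W^{*T}S_pW^*=\mathrm{diag}(\mu_1,\dots,\mu_d)$ with $\mu_1\ge\dots\ge\mu_d\ge0$. For $n\le h$, the span of its first $2n-1$ columns contains a nonzero vector that satisfies the $2n-2$ linear conditions of Step 1. After scaling, this vector satisfies both quadratic conditions. Therefore $w_n^TS_pw_n\ge\mu_{2n-1}$, and

$$
\mathrm{Tr}(V^TS_pV)\ge\mu_1+\mu_3+\cdots\ge\tfrac12(\mu_1+\dots+\mu_d).
$$

If $S_p$ has rank one, only $\mu_1$ can be nonzero, and nothing is lost.

Since $V^THV=0$, Lemma-1 places the columns of $V$ in $\mathcal M_Q$. The forms $C_1$ and $C_2$ agree on this subspace, and its dimension is at least $d$. So the output $W$ is feasible. As $S_p\succeq0$, it satisfies $\mathrm{Tr}(W^TS_pW)\ge\mathrm{Tr}(V^TS_pV)$.

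For finite precision, let $\Xi$ denote any quantity bounded by $2^{\mathrm{poly}(\text{input length})}$. The norms of the data and of $C_j^{-1}$, as well as $1/\sigma$, are of this size. Step 1 can be written with five quadratic inequalities: two for each normalization and one for the sum of squares of the linear conditions. Solve it by [6] with tolerance $\eta'$, and round each $w_n$ to a common precision $\eta'/\Xi$.

The dimension count above holds for arbitrary $w_1,\dots,w_{n-1}$. Hence $w_n^TS_pw_n\ge\mu_{2n-1}-\Xi\eta'$ and $\|V^TC_jV-I\|\le\Xi\sqrt{\eta'}$. By the proof of Lemma-1, $V$ is within $\Xi\eta'^{1/4}$ of a $C_1$-orthonormal frame in $\mathcal M_Q$, even if $Q$ is only $\eta'$-optimal.

The remaining computations are eigenvalue and singular value decompositions to polynomially many bits. The inertia of $H$ is computed exactly, and its nonzero eigenvalues have modulus at least $1/\Xi$. The subspace $\mathcal M_Q$ is stable because the $p$ singular values of $H_+-QH_-$ are at least $\sqrt\sigma$. Steps 2 and 3 need only nearly optimal solutions, so no other spectral gap is involved. It suffices to take $\eta'=(\eta/\Xi)^4$ with $\Xi$ large enough. ∎

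## 4. Proof of Hardness for Two Constraints

### 4.1. From orthogonal eigenvectors to the trace ratio

Let integers $n_i\ge d_i\ge1$ for $i=1,\dots,K$ and matrices $M_{ij}\in\mathbb R^{n_i\times n_j}$ for $i<j$ be given. A *transversal* is a choice of subspaces $\mathcal U_i\subseteq\mathbb R^{n_i}$ of dimension $d_i$ such that

$$
u^TM_{ij}u'=0\qquad\text{for all }u\in\mathcal U_i,\ u'\in\mathcal U_j,\ i<j .
$$

We turn these data into an instance of (2) in two steps.

**1. Store the equations in one matrix.** For $u=(u_1,\dots,u_K)$ with $u_i\in\mathbb R^{n_i}$, define

$$
Du=(u_1,2u_2,\dots,Ku_K),\qquad Ru=(u_i+M_{ij}u_j)_{i<j},\qquad Fu=(u,Ru).
$$

Let $F_i$ be the restriction of $F$ to the $i$-th block. It is injective. Only the component $(i,j)$ of $Ru$ involves both $u_i$ and $u_j$, so

$$
F_i^TF_j=M_{ij}\qquad(i<j).\tag{3}
$$

For a vector $x=(u,z)$ in the target space of $F$, put $Tx=(Du,RDu)$. The eigenspace of $T$ for the eigenvalue $i\in\{1,\dots,K\}$ is the range of $F_i$. By (3), a transversal amounts to mutually orthogonal subspaces of these eigenspaces, of dimensions $d_i$.

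**2. Define the scatter matrices.** Let $d=\sum_id_i$ and $h_i=i^2+2i$. The data space consists of the vectors $w=(y,x)$, where $y=(y_1,\dots,y_K)$ and $y_i\in\mathbb R^{d_i}$. Define

$$
H(w)=x^TTx-\|y\|^2,\qquad G(w)=\|Tx\|^2-\sum_\ell h_\ell\|y_\ell\|^2 .
$$

Let $\beta$ be the least integer that is at least three times every absolute row sum of $H$ and $G$. Set

$$
S_l=I+H/\beta,\qquad S_p=I-G/\beta,\qquad \lambda_0=1+\frac1{\beta d}\sum_i i^2d_i .\tag{4}
$$

Both matrices are well conditioned, and $1\le\lambda_0\le4/3$. The form $H$ is negative definite on $\{x=0\}$ and positive definite on $\{y=0,z=0\}$. Both subspaces have dimension at least $d$, so the instance is feasible by Section 3.

Write a feasible matrix as $W=\begin{bmatrix}Y\\X\end{bmatrix}$, where $Y$ is $d\times d$. Multiplying $W$ on the right by an orthogonal matrix preserves the constraints and the objective. *We may therefore assume that $Y$ is upper triangular.* Split the columns into consecutive groups of sizes $d_1,\dots,d_K$, giving blocks $X_i$ and $Y_i$. Let $Y_{\ell i}$ be the $\ell$-th row block of $Y_i$, so that $Y_{\ell i}=0$ for $\ell>i$.

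**Lemma-2.** *For every such $W$ we have $\lambda(W)=\lambda_0-e(W)/(\beta d)$, where*

$$
e(W)=\sum_i\|(T-iI)X_i\|_F^2+\sum_{\ell<i}(h_i-h_\ell)\|Y_{\ell i}\|_F^2\ \ge0.\tag{5}
$$

*Moreover, $\lambda^*=\lambda_0$ if and only if a transversal exists.*

**Proof.** Expanding the squares gives, for every $i$ and $w$,

$$
G(w)-2iH(w)+i^2\|w\|^2=\|(T-iI)x\|^2+\sum_\ell(h_i-h_\ell)\|y_\ell\|^2 .
$$

Apply this identity to each column in group $i$. Such a column has $H(w)=0$, $\|w\|=1$, and $y_\ell=0$ for $\ell>i$. Summing over all columns gives $\mathrm{Tr}(W^TGW)+\sum_ii^2d_i=e(W)$, which is the first claim.

In block form, the constraints read

$$
X_i^TX_j+Y_i^TY_j=\delta_{ij}I,\qquad \tfrac12X_i^T(T+T^T)X_j=Y_i^TY_j .\tag{6}
$$

We have $e(W)=0$ exactly when $Y$ is block diagonal and $X_i=F_iU_i$ for some matrices $U_i\in\mathbb R^{n_i\times d_i}$. For $W$ of this form, (3) shows that (6) is equivalent to

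$$
U_i^TM_{ij}U_j=0\ \ (i<j),\qquad X_i^TX_i=\frac{I}{1+i},\qquad Y_{ii}^TY_{ii}=\frac{iI}{1+i}.\tag{7}
$$

If (7) holds, each $U_i$ has rank $d_i$, and the ranges of the $U_i$ form a transversal. Conversely, every transversal has bases $U_i$ that satisfy (7), with $Y_{ii}=\sqrt{i/(1+i)}\,I$. ∎

### 4.2. Proof of ∃R-completeness and universality

We use Schaefer's result [7] that it is $\exists\mathbb R$-complete to decide whether given rational polynomials of degree at most two have a common zero in the closed unit ball.

**Theorem-2.** *Consider problem (2) with $S_p$ and $S_l$ well conditioned.*

*(a) Deciding whether $\lambda^*$ is at least a given rational number is $\exists\mathbb R$-complete.*

*(b) For every nonempty compact real algebraic set $Z$, there is an instance with real entries whose set of optimal subspaces is homeomorphic to a finite disjoint union of copies of $Z$.*

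**Proof.** (a) Start with polynomials of degree at most two in variables $\xi$. Homogenize them to quadratic forms with a variable $v_0$, and add the form $v_0^2-\|\xi\|^2-s^2$, where $s$ is a new variable. Every nonzero common zero has $v_0\neq0$, and one exists exactly when the original system has a zero in the unit ball.

Change coordinates by adding $2v_0$ to every coordinate other than $v_0$. We obtain forms $Q_1,\dots,Q_r$ on some $\mathbb R^n$ such that no coordinate of a nonzero common zero vanishes.

Now take a transversal problem in which all $d_i=1$. Its unknowns are nonzero vectors $v^0,\dots,v^r\in\mathbb R^n$ and, for each pair $a<b$ of coordinates, a nonzero vector $t^{ab}\in\mathbb R^2$. Its equations are

$$
(t^{ab})^T\begin{pmatrix}v^j_a\\v^j_b\end{pmatrix}=0\quad(a<b,\ 0\le j\le r),\qquad (v^0)^TQ_jv^j=0\quad(1\le j\le r).\tag{8}
$$

Each pair of unknown vectors occurs in at most one equation, as required. The other pairs receive the zero matrix.

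The first group of equations forces all $2\times2$ minors of $[v^0,\dots,v^r]$ to vanish. So the $v^j$ are multiples of one vector $v$, and the second group says that $v$ is a common zero of the $Q_j$. Conversely, a nonzero common zero $v$ gives the solution $v^j=v$, $t^{ab}=(v_b,-v_a)$. The instance (4) is built in polynomial time, and Lemma-2 proves (a).

(b) By adding variables for monomials and rescaling, we may assume that $Z$ is defined by polynomials of degree at most two and lies in the open unit ball. The common zeros of the $Q_j$ with $v_0=1$ then form two disjoint copies of $Z$, one for each sign of $s$.

By (7), each optimal subspace has a unique basis with $Y=\mathrm{diag}\big(\sqrt{i/(1+i)}\big)$. These bases correspond to the solutions $(u_1,\dots,u_K)$ of (8) scaled so that $\|F_iu_i\|^2=1/(1+i)$. Since no coordinate of $v$ vanishes, $v$ determines each of these $K$ vectors up to sign, and the solution displayed in (a) is a continuous choice. We thus have a continuous bijection from $2^{K+1}$ disjoint copies of $Z$ onto the set of optimal subspaces. By compactness, it is a homeomorphism. ∎

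### 4.3. Proof of the constant gap

In Theorem-2 the number $K$ grows with the input, and so does $\beta$. A constant gap calls for boundedly many blocks of large dimension. We first show that Lemma-2 is stable in that regime.

**Lemma-3.** *Suppose that $K$ and all $\|M_{ij}\|$ are bounded by a constant. For every feasible $W$, there are orthogonal projectors $P_i$ on $\mathbb R^{n_i}$ of rank $d_i$ with*
$$\sum_{i<j}\|P_iM_{ij}P_j\|_F^2=O(e(W)).$$

**Proof.** Put $e=e(W)$, and write $A\approx B$ for $\|A-B\|_F^2=O(e)$. All matrices below have bounded spectral norm, so this relation is preserved by products. By (5), we have $TX_i\approx iX_i$, and $Y_i^TY_j\approx0$ for $i\ne j$.

For $x=(u,z)$, write $(T-iI)x=(a,b)$, and let $u'$ be $u$ with its $i$-th block set to zero. Then

$$
\|u'\|\le\|a\|,\qquad x-F_iu_i=\big(u',\,(RDu'-b)/i\big).
$$

Applying this to each column gives $X_i\approx F_iU_i$, where $U_i$ is the $i$-th row block of the $u$-part of $X_i$. Now (3) and (6) yield

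$$
U_i^TM_{ij}U_j\approx0\quad(i<j),\qquad U_i^TF_i^TF_iU_i\approx\frac I{1+i}.
$$

By the second relation, at most $O(e)$ of the $d_i$ singular values of $U_i$ lie below $\sigma_0=(2+2K)^{-1/2}/\|F\|$. Let $P_i'$ project onto the left singular vectors of the remaining ones. Then

$$
\|P_i'M_{ij}P_j'\|_F\le\sigma_0^{-2}\|U_i^TM_{ij}U_j\|_F .
$$

Enlarge $P_i'$ arbitrarily to a projector $P_i$ of rank $d_i$. This adds $O(e)$ dimensions, so $P_i\approx P_i'$, and the claim follows. ∎

Next we force a large subspace to encode a set of vertices, using only seven matrices. We need Kazhdan's property (T) for $SL_3(\mathbb Z)$ [8], in the following form. There is a constant $\kappa_0$ such that, for every finite-dimensional orthogonal representation $\rho$ of $SL_3(\mathbb Z)$ and every vector $\xi$,

$$
\|\xi-\bar\xi\|^2\le\kappa_0\sum_{j=1}^6\|\rho(E_j)\xi-\xi\|^2 .\tag{9}
$$

Here $E_1,\dots,E_6$ are the elementary matrices $I+e_ae_b^T$ with $a\ne b$, and $\bar\xi$ is the orthogonal projection of $\xi$ onto the invariant vectors.

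For $S\subseteq\{1,\dots,n\}$, let $P_S=\mathrm{diag}(\mathbf 1_S)\otimes I_N$.

**Lemma-4.** *For $n\ge2$, one can construct, in time polynomial in $n$, an integer $N\ge n$ and signed permutation matrices $g_1,\dots,g_7$ on $\mathbb R^n\otimes\mathbb R^N$ with the following properties. They commute with every $P_S$. For every orthogonal projector $P$, there is a set $S$ with*

$$
\|P-P_S\|_F^2=O(\theta),\qquad \theta=n+\sum_{j=1}^7\|g_jPg_j^T-P\|_F^2,
$$

*where the implied constant is absolute.*

**Proof.** Let $n'$ be the least power of two with $n'\ge n$. Take a prime $p\in[n',2n']$ and put $N=p^2+p+1$. The group $SL_3(\mathbb Z)$ acts doubly transitively on the $N$ points of the projective plane over $\mathbb F_p$. Let $\pi$ be this permutation representation, and set $g_j=I_n\otimes\pi(E_j)$ for $j\le6$.

Take $n$ rows of the Sylvester–Hadamard matrix of order $n'$, repeat each $\lfloor N/n'\rfloor$ times, and pad with ones. This gives words $c_1,\dots,c_n\in\{\pm1\}^N$, any two of which differ in at least $N/4$ places. Set $g_7=\bigoplus_v\mathrm{diag}(c_v)$. All seven matrices are block diagonal, so they commute with every $P_S$.

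Apply (9) to the action of $I_n\otimes\pi$ on matrices by conjugation. It gives $\|P-\bar P\|_F^2=O(\theta)$. By double transitivity, each $N\times N$ block of $\bar P$ is a combination of $I_N$ and $\Pi=\mathbf 1\mathbf 1^T/N$. Thus

$$
\bar P=B\otimes(I_N-\Pi)+B'\otimes\Pi .
$$

Since $\bar P$ is an average of conjugates of $P$, both $B$ and $B'$ are symmetric with eigenvalues in $[0,1]$. Hence $\|\bar P-B\otimes I_N\|_F^2\le n$, and so $\|P-B\otimes I_N\|_F^2=O(\theta)$.

The distance between the words now gives

$$
N\sum_{v\ne v'}B_{vv'}^2\le\|g_7(B\otimes I_N)g_7^T-B\otimes I_N\|_F^2=O(\theta).
$$

So $P$ is within squared distance $O(\theta)$ of $\mathrm{diag}(B_{vv})\otimes I_N$. The eigenvalues of $P$ are $0$ and $1$, so the Hoffman–Wielandt inequality gives $N\sum_v\min(B_{vv},1-B_{vv})^2=O(\theta)$. Take $S=\{v:B_{vv}>1/2\}$. ∎

The last ingredient is a consequence of the PCP theorem [9][10]. There are constants $\Delta$ and $\delta>0$ for which the following is NP-hard: given a graph with $n$ vertices and maximum degree at most $\Delta$, and an integer $1\le s<n$, distinguish independence number at least $s$ from independence number below $s-\delta n$.

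**Theorem-3.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Given a feasible instance of (2) with $S_p$ and $S_l$ well conditioned, and a rational number $\lambda_0$, it is NP-hard to distinguish $\lambda^*=\lambda_0$ from $\lambda^*\le(1-\varepsilon_0)\lambda_0$.*

**Proof.** Let $A$ be the adjacency matrix of the graph. Take $g_1,\dots,g_7$ from Lemma-4, and put $g_8=I$. Use $K=10$ blocks, each of size $n_i=nN$, with

$$
d_1=\dots=d_8=sN,\qquad d_9=d_{10}=(n-s)N,
$$
$$
M_{j,9}=I,\quad M_{j,10}=g_j\quad(1\le j\le8),\qquad M_{1,2}=A\otimes I_N .
$$

All other $M_{ij}$ are zero. These matrices have bounded absolute row and column sums, so $\beta=O(1)$ in (4). Also $2nN\le d\le8nN$.

Suppose $S$ is an independent set of size $s$. Take the range of $P_S$ in the first eight blocks and its orthogonal complement in the last two. This is a transversal, so $\lambda^*=\lambda_0$.

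Conversely, suppose $\lambda(W)\ge\lambda_0-\varepsilon$ for a feasible $W$. Then $e=e(W)=O(\varepsilon nN)$. Take $P_1,\dots,P_{10}$ from Lemma-3, keep the notation $\approx$ from its proof, and put $P=I-P_9$. Two orthogonal projectors of equal rank satisfy

$$
\|P'-P''\|_F^2=2\|P'(I-P'')\|_F^2.\tag{10}
$$

The relations $P_jP_9\approx0$ therefore give $P_j\approx P$ for $j\le8$. Likewise, $P_8P_{10}\approx0$ gives $P_{10}\approx I-P$. The remaining relations become

$$
Pg_j(I-P)\approx0\quad(j\le7),\qquad P(A\otimes I_N)P\approx0 .
$$

By (10), the first of these gives $g_jPg_j^T\approx P$. Lemma-4 then provides a set $S$ with $\|P-P_S\|_F^2=O(e+n)$.

The ranks of two orthogonal projectors differ by at most their squared Frobenius distance. Hence $|S|\ge s-O((e+n)/N)$. The number of edges inside $S$ is

$$
\frac1{2N}\|P_S(A\otimes I_N)P_S\|_F^2=O\big((e+n)/N\big).
$$

Deleting one endpoint of each such edge leaves an independent set of size at least $s-O(\varepsilon n+1)$. For a small enough constant $\varepsilon$ and all large $n$, this is at least $s-\delta n$. So negative instances have $\lambda^*<\lambda_0-\varepsilon$. Since $\lambda_0\le4/3$, we may take $\varepsilon_0=3\varepsilon/4$. ∎

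## 5. Extension and Discussion

### 5.1. Extension to Three and Four Constraints

Feasibility for three constraints follows from two classical results on quadratic forms over the field $\mathbb R(t)$.

* **Amer [11].** Real forms $H_1,H_2$ on $\mathbb R^m$ have a common isotropic subspace of dimension $d$ if and only if $H_1+tH_2$ has an isotropic subspace of dimension $d$ in $\mathbb R(t)^m$.
* **Witt [12].** A nondegenerate form over $\mathbb R(t)$ in at least three variables has a nontrivial zero if it is indefinite for all but finitely many real $t$.

**Theorem-4.** *(a) For $k\le3$, feasibility of (1) is decidable in polynomial time.*

*(b) For $k=3$ and every fixed integer $c\ge1$, approximating $\lambda^*$ within a factor $2^{m^c}$ is NP-hard. This holds for feasible normalized instances in which $C_1=I$, the matrices $C_2,C_3$ are well conditioned, and $S_p$ has rank one.*

**Proof.** (a) By repeating constraints, assume $k=3$. Let $r$ be the rank of $(C_2-C_1)+t(C_3-C_1)$ over $\mathbb R(t)$, and let $f(t)$ be a nonzero principal minor of order $r$, with $f=1$ if $r=0$. The form is the orthogonal sum of a zero form in $m-r$ variables, hyperbolic planes, and a form in $a$ variables with no nontrivial zero. By Amer's theorem, the instance is feasible exactly when

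$$
d\le m-r+(r-a)/2 .
$$

It remains to compute $a$. Let $s$ be the largest absolute value of the signature over the real $t$ with $f(t)\ne0$. Then $s\le a$ and $s\equiv a\pmod2$. If $a\ge3$, Witt's theorem gives $s=a$. Hence $a=s$ whenever $s>0$.

If $s=0$, then $a\in\{0,2\}$. A nondegenerate binary form has a nontrivial zero exactly when minus its determinant is a square. So $a=0$ exactly when $(-1)^{r/2}f$ is a square in $\mathbb R[t]$.

The quantities $r$ and $f$ are computable in polynomial time. So is $s$, by evaluating the signature at one rational point in each interval cut out by the real roots of $f$. The square test needs only the leading coefficient and the squarefree factorization of $f$.

(b) On $\mathbb R^{2d}$ with coordinates $(a_i,b_i)_{i\le d}$, consider

$$
H_1=\sum_ia_ib_i,\qquad H_2=\sum_ii\,a_ib_i .
$$

A common isotropic subspace of dimension $d$ equals its own orthogonal complement with respect to the nondegenerate form $H_1$. Isotropy for $H_2$ then makes it invariant under the map that multiplies the $i$-th coordinate plane by $i$. It therefore splits into subspaces of these planes, each isotropic and hence of dimension at most one. Thus the common isotropic subspaces of dimension $d$ are exactly the $2^d$ subspaces obtained by choosing one coordinate axis in every plane.

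Take a Subset Sum instance with positive integers $s_1,\dots,s_d$ and target $\tau$, and put $\bar s=\sum_is_i$. Define

$$
x_0=a_1+b_1,\qquad r_1=\sum_is_ia_i-\tau x_0,\qquad r_i=a_i+b_i-x_0\quad(i\ge2).
$$

With $m=2d$ and $\Lambda=d\,\bar s\,2^{m^c}$, use the coordinates

$$
w=(x_0,a_2,\dots,a_d,\Lambda r_1,\dots,\Lambda r_d).
$$

This change of coordinates is rational and invertible, and it has polynomial bit length. In the new coordinates, set $C_1=I$, $C_2=S_l=I+H_1/\beta$, $C_3=I+H_2/\beta$ and $S_p=e_1e_1^T$, with $\beta$ large enough that $C_2,C_3$ are well conditioned. For feasible $W$, the value $d\,\lambda(W)$ is the maximum of $x_0^2/\|w\|^2$ on the span of $W$.

If a subset $S$ sums to $\tau$, take $a=\mathbf 1_S$ and $b=\mathbf 1-a$. This vector lies in a feasible subspace, and it has $x_0=1$, $r=0$ and $\|w\|^2\le d$. So $\lambda^*\ge1/d^2$.

Otherwise, consider any feasible subspace, and let $S$ be the set of planes in which it uses the $a$-axis. On this subspace,

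$$
r_1=\Big(\sum_{i\in S}s_i-\tau\Big)x_0+\sum_{i\in S,\ i\ge2}s_ir_i .
$$

The coefficient of $x_0$ is a nonzero integer, so $|x_0|\le\bar s\|r\|\le\bar s\|w\|/\Lambda$. Hence $\lambda^*\le\bar s^2/(d\Lambda^2)=4^{-m^c}/d^3$. ∎

**Theorem-5.** *For $k=4$, feasibility of (1) is $\exists\mathbb R$-complete, even if $C_1=I$ and $C_2,C_3,C_4$ are well conditioned.*

**Proof.** Given a transversal problem, take $T$ and the space of vectors $(y,x)$ from Section 4.1. Impose isotropy for the three forms

$$
H_0=\|x\|^2-\|y\|^2,\quad H_1=x^TTx-\sum_\ell\ell\|y_\ell\|^2,\quad H_2=\|Tx\|^2-\sum_\ell\ell^2\|y_\ell\|^2 .
$$

A $d$-dimensional subspace is isotropic for $H_0$ exactly when it is a graph $\{(y,Xy)\}$ with $X^TX=I_d$. We have

$$
H_2-2iH_1+i^2H_0=\|(T-iI)x\|^2-\sum_\ell(\ell-i)^2\|y_\ell\|^2 .
$$

Taking $y$ supported in block $i$ shows that isotropy for all three forms forces $TX_i=iX_i$. Conversely, these equations and $X^TX=I_d$ imply isotropy for all three. So the instance is feasible exactly when a transversal exists. The proof of Theorem-2 shows that this is $\exists\mathbb R$-hard to decide. ∎

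### 5.2. Discussion

**Trace Ratio vs. Ratio Trace.** Under the constraints of (2), the trace difference $\mathrm{Tr}[W^T(S_p-tS_l)W]$ equals $d(\lambda(W)-t)$. A single step of the iteration in [1] is therefore as hard as the whole problem. Unless P = NP, no polynomial-time replacement for its eigenvalue decomposition restores the global guarantee. The geometry changes too. With one constraint, the optimal subspaces are the dominant eigenspaces of one matrix and form a connected set, in contrast with Theorem-2(b).

**The reshaping step.** A rotation like the reshaping step of [1] makes $W^TS_lW$ diagonal at no cost. By the Schur–Horn theorem, another rotation makes its diagonal entries equal. Requiring both properties gives $W^TS_lW=\gamma I$ with $\gamma$ unspecified, and this version is hard as well.

To see this, replace $(S_p,S_l,d)$ in (4) by $(S_p\oplus\frac43I_m,\ S_l\oplus I_m,\ d+m)$. Every subspace of dimension $d+m$ meets the new block nontrivially, which forces $\gamma=1$. Adjoining the whole new block to a feasible subspace preserves isotropy, and the best $d+m$ directions in the enlarged subspace can be taken to include that block. So the new optimum is $(d\lambda^*+\frac43m)/(d+m)$. Theorem-2(a) carries over, and so does Theorem-3 with a smaller constant, because $m=O(d)$ there.

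**Equal covariances.** One notion of fair PCA asks the projected covariances of two groups to agree [13]. Its exact form maximizes $\mathrm{Tr}[W^T(\Sigma_0+\Sigma_1)W]$ subject to $W^TW=I$ and $W^T\Sigma_0W=W^T\Sigma_1W$. Taking $\Sigma_0=S_p-H/\beta$ and $\Sigma_1=S_p+H/\beta$ transfers Theorems 2 and 3 to this problem. Algorithm 1 applies to it with $C_1=I$ and $C_2=I+(\Sigma_1-\Sigma_0)/\beta'$ for large $\beta'$.

**Relationship with earlier hardness results.** Lai, Lim and Ye [14] proved NP-hardness for quadratic objectives on the Grassmannian, whereas the objective in (2) is linear in the projector. Bei et al. [15] proved that finding a largest common isotropic subspace of alternating forms is NP-hard, using one form for each edge of a graph. Here the number of forms is fixed: one isotropy condition suffices for hard optimization, and three suffice for hard feasibility. Neither number can be lowered unless P = NP. Theorem-4(a) is an algorithmic reading of [11][12], and its complex Hermitian counterpart is the description of higher rank numerical ranges by Li and Sze [16].

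**Relationship with earlier techniques.** The triangular basis in Lemma-2 follows the flag argument behind Wielandt's minimax principle [17]. Theorem-2(b) is in the spirit of Reineke's universality theorem for quiver Grassmannians [18]. Applying a Kazhdan-type inequality to conjugates of a projector, as in Lemma-4, is the method of Lubotzky and Zelmanov for dimension expanders [19]. The analysis of Step 1 of Algorithm 1 parallels that of the greedy algorithm for the intersection of two matroids [20].

**Limitations.** The lower bounds are worst-case statements in which $d$ grows. For fixed $d$ and $k$, problem (1) has a fixed number of scalar quadratic constraints, and [6] solves normalized instances in polynomial time, up to tolerance in the constraints and the objective. The best approximation ratio for normalized instances with two constraints is not determined here; it lies between $1/2$ and $1-\varepsilon_0$ unless P = NP. We also leave open whether a constant ratio is attainable when $S_l$ is unrelated to the two constraint matrices.

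## 6. Conclusion

The global solution of the trace ratio problem under a general constraint $W^TCW=I$ has no polynomial-time extension to two constraints unless P = NP. This is so even when the constraints are the two normalizations that the trace ratio and ratio trace formulations already use. For normalized instances, two constraints permit a constant approximation ratio but not ratios arbitrarily close to one. Three constraints rule out even exponentially weak approximation, and four make feasibility as hard as solving arbitrary real polynomial systems.

## References

[1] H. Wang, S. Yan, D. Xu, X. Tang, T. Huang. Trace ratio vs. ratio trace for dimensionality reduction. *CVPR*, 2007.

[2] L.-H. Zhang, L.-Z. Liao, M. K. Ng. Fast algorithms for the generalized Foley–Sammon discriminant analysis. *SIAM J. Matrix Anal. Appl.* 31, 2010.

[3] T. T. Ngo, M. Bellalij, Y. Saad. The trace ratio optimization problem. *SIAM Review* 54, 2012.

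[4] G. Ferrandi, M. E. Hochstenbach, M. R. Oliveira. A subspace method for large-scale trace ratio problems. arXiv:2402.02920.

[5] R. T. Powers, E. Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.* 16, 1970.

[6] D. Bienstock. A note on polynomial solvability of the CDT problem. *SIAM J. Optim.* 26, 2016.

[7] M. Schaefer. Realizability of graphs and linkages. In *Thirty Essays on Geometric Graph Theory*, Springer, 2013.

[8] B. Bekka, P. de la Harpe, A. Valette. *Kazhdan's Property (T)*. Cambridge University Press, 2008.

[9] C. H. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. System Sci.* 43, 1991.

[10] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45, 1998.

[11] M. Amer. *Quadratische Formen über Funktionenkörpern*. Dissertation, Mainz, 1976. See also J.-L. Colliot-Thélène, Retour sur l'arithmétique des intersections de deux quadriques, *J. Reine Angew. Math.* 806, 2024.

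[12] E. Witt. Theorie der quadratischen Formen in beliebigen Körpern. *J. Reine Angew. Math.* 176, 1937.

[13] M. Olfat, A. Aswani. Convex formulations for fair principal component analysis. *AAAI*, 2019.

[14] Z. Lai, L.-H. Lim, K. Ye. Grassmannian optimization is NP-hard. arXiv:2406.19377.

[15] X. Bei, S. Chen, J. Guan, Y. Qiao, X. Sun. From independent sets and vertex colorings to isotropic spaces and isotropic decompositions. *SIAM J. Comput.* 50, 2021.

[16] C.-K. Li, N.-S. Sze. Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations. *Proc. Amer. Math. Soc.* 136, 2008.

[17] H. Wielandt. An extremum property of sums of eigenvalues. *Proc. Amer. Math. Soc.* 6, 1955.

[18] M. Reineke. Every projective variety is a quiver Grassmannian. *Algebr. Represent. Theory* 16, 2013.

[19] A. Lubotzky, E. Zelmanov. Dimension expanders. *J. Algebra* 319, 2008.

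[20] B. Korte, D. Hausmann. An analysis of the greedy heuristic for independence systems. *Ann. Discrete Math.* 2, 1978.
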